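\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Inside Bettors and the Limits of Safe Pareto Improvements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe Pareto improvement (SPI) replaces a game with one that is Pareto better however the original would have been played. Sauerberg and Oesterheld showed that SPIs are plentiful if an outside party will bet on the outcome, and they proposed random games as a benchmark for schemes without such a party. We ask what the best such scheme can achieve. We allow every mechanism that uses no outside funds. We call it safe if, for all beliefs consistent with common knowledge of rationality, it has an equilibrium that Pareto improves ex post on default play.

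We show that whenever such an SPI exists, there is one in which a player acts as the bettor. We then prove two main results. (1) In random games with i.i.d.\ uniform payoffs, a fixed number of players and a growing number of actions, refunding each player a fixed fraction of their regret asymptotically maximizes the average guaranteed gain over all mechanisms. With two players, a nonvanishing gain is possible with limiting probability about $0.851$, whereas isomorphic token game SPIs exist with vanishing probability. (2) In general, the existence of an SPI is undecidable. This holds for two-player games of bounded size, even given the promise that either no mechanism guarantees any gain or a finite one removes $99\%$ of the largest welfare loss among rationalizable outcomes.
\end{abstract}

\section{Introduction}

Two players about to play Chicken agree that a crash would be a waste. They may still be unable to settle on an outcome in advance, since each may expect to win. Safe Pareto improvements (SPIs) \citep{OC22} avoid this dispute by changing the game so that nobody loses, whatever would have happened by default.

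One way to do this is to play a \emph{token game}: the players send messages, having committed to actions and payments that depend on them \citep{SOa}. \citet{SOb} study token games that are isomorphic to the original game. They characterize when these yield SPIs under money burning (for two players) and under payments, and they optimize over them by linear programming. They also show that an \emph{outside bettor}, who buys the welfare that the players would have wasted, enables an SPI in essentially every game that is not constant sum. Without one, their best scheme finds an SPI in about $46\%$ of small random games.

This leaves open how far such schemes can go. When they fail, is the outside bettor really needed, or would a cleverer token game do? What is the best possible performance on random games? Can we recognize the games that can be improved? To answer these questions we must consider all mechanisms, isomorphic to the original game or not.

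As an example, consider the Smuggling Game in Table~\ref{tab:smuggling}. An inspector (Player 1) closes the left road, the right road, or both. A smuggler takes one of the roads or neither. If he is caught, goods worth $1$ are destroyed. Letting the inspector keep them would avoid this waste, but it would also lead her to close both roads more often. In fact, no $3\times3$ token game with the same best responses improves on this game (Section~\ref{sec:inside}).

\begin{table}[t]
\centering
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{L}&\multicolumn{1}{c}{R}&\multicolumn{1}{c}{N}\\ \cline{2-4}
Left&1, 0&0, 2&1, 1\\ \cline{2-4}
Right&0, 2&1, 0&1, 1\\ \cline{2-4}
Both&1, 0&1, 0&0, 2\\ \cline{2-4}
\end{tabular}
\qquad
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{L}&\multicolumn{1}{c}{R}&\multicolumn{1}{c}{N}\\ \cline{2-4}
Left, bet on L&2, 0&0, 2&1, 1\\ \cline{2-4}
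Right, bet on R&0, 2&2, 0&1, 1\\ \cline{2-4}
Both, bet on L&2, 0&1, 0&0, 2\\ \cline{2-4}
Both, bet on R&1, 0&2, 0&0, 2\\ \cline{2-4}
\end{tabular}
\caption{(Left) The Smuggling Game and (Right) an SPI on it with an inside bettor.}
\label{tab:smuggling}
\end{table}

Now let the inspector name one road in advance and keep any goods seized there. She names the road she considers more likely, and under her default action she would close that road anyway. So the bet leaves her choice of action unchanged, whatever she believes. She gains, the smuggler loses nothing, and no third party is involved. We call her an \emph{inside bettor}.

\paragraph*{Contributions}
We study \emph{robust SPIs} (Definition~\ref{def:robust}). These are arbitrary mechanisms without outside funds that guarantee an ex post Pareto improvement for all beliefs consistent with common knowledge of rationality.

\textbf{Inside bettors (Section~\ref{sec:inside}).}
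A game admits a robust SPI if and only if it admits one in which a single player places bets, possibly from an infinite menu (Theorem~\ref{thm:inside}). Symmetric Chicken admits none, so the outside bettor used there by \citet{SOb} cannot be dispensed with.

\textbf{Undecidability (Section~\ref{sec:undecidable}).}
It is undecidable whether a two-player game with rational payoffs admits a robust SPI. For each integer $K\geq2$, no algorithm separates the games that admit none from those in which a finite token game cuts the largest rationalizable welfare loss from $K$ to at most $1$ (Theorem~\ref{thm:undecidable}). The number of bets needed has no computable bound and can be infinite (Corollary~\ref{cor:size}).

\textbf{Random games (Section~\ref{sec:random}).}
We solve the benchmark of \citet{SOb} in the limit of many actions, for i.i.d.\ uniform payoffs and any fixed number of players. \emph{Regret rebates}, which have one parameter per player, match every player's average guaranteed gain under any robust SPI up to $o(1)$ (Theorem~\ref{thm:optimal}). Asymptotically, a nonvanishing gain is possible exactly when some player is best responding at the welfare-maximizing outcome. For two players, the probability of this tends to about $0.851$, while the probability that a payments token SPI exists tends to $0$ (Theorem~\ref{thm:probability}).

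\subsection{Related Work}

The closest work is \citet{SOa,SOb}. There, as in \citet{OC22}, safety rests on assumptions about dominated actions and isomorphic games. We instead compare equilibria on all finite type spaces, following \citet{BM05}, who also showed that eliciting beliefs can help under budget balance. We keep the premise that players choose freely and have their true preferences. Our impossibility results therefore do not cover schemes that assign new utility functions to delegates \citep{OC22} or that verify default behavior \citep{DCM25,SOa}.

Several of our tools are classical. Our schedules are proper scoring rules, whose convex representation is described by \citet{Sav71}. Regret rebates preserve incentives because they are strategic equivalences \citep{MV78,MU04}, and payments that depend only on others' reports also underlie VCG redistribution \citep{Cav06}. Lemma~\ref{lem:rigid} is a rigidity result in the spirit of \citet{Rob79} and \citet{JMMZ06}.

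Our undecidability proof makes the existence of an SPI depend on the growth of matrix products, a source of undecidable problems \citep{BT00}. The version we need, Lemma~\ref{lem:matrices}, combines the word encoding and invariant construction of \citet{FLO19} with a standard passage to stochastic matrices \citep{Tur69}. See \citet{Mon26} for a related result on polyhedral invariants. Our contribution in that section is the reduction from matrices to games.

\section{Preliminaries}

\subsection{Basic game theory}

Let $G=(A,u)$ be a finite game with $n\geq2$ players, and let $W=\max_{a\in A}\sum_iu_i(a)$. The \emph{loss} at an outcome $a$ and Player $i$'s \emph{regret} there are
\[
\ell(a)=W-\sum_iu_i(a),\qquad r_i(a)=\max_{a_i'}u_i(a_i',a_{-i})-u_i(a).
\]
An outcome is \emph{efficient} if its loss is $0$.

The \emph{reduced game} has the action sets $\bar A_i$ that survive iterated elimination of actions strictly dominated by mixed strategies. Write $B_i=\bar A_{-i}$. A \emph{belief} of Player $i$ is a distribution $\beta\in\Delta(B_i)$. The set $\bar A_i$ consists exactly of the best responses to such beliefs, i.e., of the rationalizable actions when beliefs may be correlated \citep{Pea84}.

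We treat $u_i(a_i,\cdot)$ and $\ell(a_i,\cdot)$ as vectors in $\R^{B_i}$. Inequalities between vectors, including strict ones, are entrywise. For $x\geq0$, let $U_i(x)=\max_{a_i\in\bar A_i}u_i(a_i,\cdot)\cdot x$. We call the maximizers best responses to $x$ even if $x$ is not normalized.

\subsection{Safe Pareto improvements}

A \emph{token game} on $G$ is a pair $(T,v)$, where the $T_i$ are arbitrary nonempty sets, $T=\prod_iT_i$, and $v\colon T\to\R^n$ satisfies $\sum_iv_i(t)\leq W$ for all $t$. These are the payoffs attainable through play in $G$, payments between the players, and money burning. Since $T_i$ can be a set of mixed strategies or of contingent plans, this covers randomized, mediated and multistage mechanisms.

\begin{definition}
A \emph{scenario} gives each player a finite set of types $\Theta_i$. Each type $\theta_i$ has a distribution over $\Theta_{-i}$ and a \emph{default action} $\alpha_i(\theta_i)\in\bar A_i$. The default action must be a best response to the distribution of $\alpha_{-i}(\theta_{-i})$ that the type expects.
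\end{definition}

No common prior is assumed, so both players in Chicken may be sure that they will win. Given a scenario, an \emph{equilibrium} of a token game is a profile of maps $\sigma_i\colon\Theta_i\to T_i$ under which each type maximizes its expected payoff.

\begin{definition}\label{def:robust}
A token game \emph{guarantees} $g\colon\bar A\to\R^n$ if in every scenario it has an equilibrium $\sigma$ with $v(\sigma(\theta))\geq g(\alpha(\theta))$ for all type profiles $\theta$. It is a \emph{robust SPI} if it guarantees some $g$ with $g\geq u$ and $g\neq u$ on $\bar A$.
\end{definition}

By comparison, a token game is an \emph{isomorphism SPI} in the sense of \citet{SOb} if its reduced game is a copy of $\bar A$ with payoffs $m_iu_i+b_i\geq u_i$, where all $m_i>0$ and some inequality is strict. Such a game is a robust SPI, since each type can play the copy of its default action. A \emph{simple SPI} is one in which every reduced outcome weakly Pareto improves on all of $\bar A$, with some improvement strict.

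Definition~\ref{def:robust} asks for only one good equilibrium, which strengthens our negative results. Our positive results use token games with a much stronger safety property, to which we turn next.

\section{Token Game SPIs with Inside Bettors}\label{sec:inside}

In this section, each player announces an action together with a bet on the others' actions. The bets are paid out of the welfare that would otherwise be lost.

\begin{definition}
A \emph{betting game} has token actions $T_i\subseteq\bar A_i\times\R_{\geq0}^{B_i}$ and pays Player $i$ the amount $u_i(a)+\gamma_i(a_{-i})$ at the token outcome $(a_j,\gamma_j)_j$. We require the following.
\begin{enumerate}[(B1)]
\item At every token outcome, $\sum_i\gamma_i(a_{-i})\leq\ell(a)$.
\item For every $i$ and every belief $\beta$, the actions that occur in the optimal pairs $(a_i,\gamma_i)\in T_i$ against $\beta$ are exactly the best responses to $\beta$ in $G$.
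\end{enumerate}
It is a \emph{betting SPI} if $\inf\{\gamma(a_{-i}):(a_i,\gamma)\in T_i\}>0$ for some $i$ and some $a\in\bar A$.
\end{definition}

A player's payoff does not depend on the others' bets. So by (B2), for any types and beliefs, the actions announced in the equilibria of a betting game are exactly the possible default plays of $G$. Moreover, every token outcome weakly Pareto improves on the announced outcome of $G$. In particular, a betting SPI is a robust SPI.

The simplest examples attach one bet to each action. For $\varepsilon\in[0,1)^n$, the \emph{regret rebate} pays
\[
u_i(a)+\varepsilon_ir_i(a)=(1-\varepsilon_i)u_i(a)+\varepsilon_i\max_{a_i'}u_i(a_i',a_{-i}).
\]
The last term does not depend on $a_i$, so (B2) holds. We call the rebate \emph{feasible} if (B1) holds, that is, if $\sum_i\varepsilon_ir_i\leq\ell$ on $\bar A$. These constraints are linear in $\varepsilon$.

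Isomorphism SPIs also attach one bet to each action. In the Smuggling Game this is not enough. By (B1), the bets for Left, Right and Both would have the form $(x,0,0)$, $(0,y,0)$ and $(p,q,0)$. By (B2), two best responses to the same belief must have bets of equal expected value. The beliefs $(1,0,0)$, $(0,1,0)$ and $(\frac13,\frac13,\frac13)$ give $x=p$, $y=q$ and $x=y=p+q$, so all four numbers vanish. For the smuggler, the bet for N is zero by (B1). Both L and N are best responses to $(\frac15,\frac35,\frac15)$, so the bet for L is zero too, and likewise for R.

We now show that every mechanism gives rise to a system of bets. Let $Z_i$ be the set of pairs $(a_i,\beta)$ in which $a_i$ is a best response to the belief $\beta$. For $g\geq u$, a \emph{$g$-schedule} for Player $i$ is a map $w\colon Z_i\to\R^{B_i}$ such that for all $(a_i,\beta)\in Z_i$ and $z\in Z_i$,
\begin{align}
g_i(a_i,\cdot)&\leq w(a_i,\beta)\leq u_i(a_i,\cdot)+\ell(a_i,\cdot),\tag{S1}\\
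w(z)\cdot\beta&\leq w(a_i,\beta)\cdot\beta.\tag{S2}
\end{align}
Player $i$'s \emph{claim} at an outcome $a\in\bar A$ is
\[
c_i(a)=\inf_{w}\ \sup_{\beta:\,(a_i,\beta)\in Z_i}w(a_i,\beta)(a_{-i}),
\]
where $w$ ranges over $g$-schedules.

\begin{lemma}\label{lem:schedule}
Suppose some token game guarantees $g\geq u$. Then (a) every player has a $g$-schedule, and (b) $\sum_ic_i(a)\leq W$ for every $a\in\bar A$.
\end{lemma}

\begin{proof}
For finite $Y\subseteq Z_i$, let $\Omega_i(Y)$ be the polytope of maps $Y\to\R^{B_i}$ that satisfy (S1) and (S2) within $Y$. Take any finite sets $Y_i\subseteq Z_i$ in which all actions of $\bar A_i$ occur. For each $a_i$, take any distribution $\mu_i^{a_i}$ on the pairs in $Y_i$ with action $a_i$.

Consider the following scenario with $\Theta_i=Y_i$. Type $(a_i,\beta)$ has default action $a_i$. It believes that $a_{-i}$ is drawn from $\beta$ and that each $\theta_j$, $j\ne i$, is then drawn independently from $\mu_j^{a_j}$. Let $\sigma$ be an equilibrium as in Definition~\ref{def:robust}, and set
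\[
w_i(\theta_i)(a_{-i})=\E_{\theta_j\sim\mu_j^{a_j},\,j\neq i}\big[v_i(\sigma(\theta))\big].
\]
When $\alpha(\theta)=a$, we have $g_i(a)\leq v_i(\sigma(\theta))\leq W-\sum_{j\neq i}u_j(a)$, which gives (S1). No type gains by imitating another, which gives (S2). Hence $w_i\in\Omega_i(Y_i)$. Averaging the inequality $\sum_iv_i\leq W$ also gives
\begin{equation}\label{eq:budget}
\sum_i\E_{z\sim\mu_i^{a_i}}\big[w_i(z)(a_{-i})\big]\leq W\qquad\text{for all }a\in\bar A.
\end{equation}

(a) The maps on $Z_i$ that satisfy (S1) form a product of boxes, which is compact. Each instance of (S2) is a closed condition, and we have just shown that finitely many can always be satisfied together. So all of them can.

(b) Fix $a$ and $\eta>0$. No $g$-schedule has $w(z)(a_{-i})\leq c_i(a)-\eta$ for all $z$ with action $a_i$. These conditions are also closed. By compactness, there is a finite $Y_i$ such that no element of $\Omega_i(Y_i)$ satisfies all of them on $Y_i$. We may enlarge $Y_i$ so that every action occurs. By the minimax theorem, we can then choose $\mu_i^{a_i}$ so that
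\[
\E_{z\sim\mu_i^{a_i}}\big[w(z)(a_{-i})\big]\geq c_i(a)-\eta\qquad\text{for all }w\in\Omega_i(Y_i).
\]
With these choices, \eqref{eq:budget} gives $\sum_ic_i(a)\leq W+n\eta$.
\end{proof}

\begin{theorem}\label{thm:inside}
A game admits a robust SPI if and only if it admits a (possibly infinite) betting SPI in which only one player has nonzero bets.
\end{theorem}

\begin{proof}
\emph{If:} Betting SPIs are robust SPIs.

\emph{Only if:} Suppose $g\geq u$ is guaranteed and $g_i(a^*)>u_i(a^*)$. Take a $g$-schedule $w$ for Player $i$. Give her the pairs $\big(a_i,\tfrac12(w(a_i,\beta)-u_i(a_i,\cdot))\big)$ for $(a_i,\beta)\in Z_i$, and let $T_j=\bar A_j\times\{0\}$ for $j\ne i$. By (S1), the bets are nonnegative and satisfy (B1), and each bet attached to $a_i^*$ pays at least $\frac12(g_i(a^*)-u_i(a^*))$ at $a_{-i}^*$.

Against a belief $\beta'$, the pair for $(a_i,\beta)$ earns $\frac12u_i(a_i,\cdot)\cdot\beta'+\frac12w(a_i,\beta)\cdot\beta'$. By (S2), both terms are maximized at once by taking $\beta=\beta'$ and any best response $a_i$. Every optimal pair must therefore maximize the first term. This proves (B2).
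\end{proof}

To rule out SPIs, we track how much a schedule is worth at each belief. Given a $g$-schedule $w$ for Player $i$, let $V(x)=\sup_{z}w(z)\cdot x$ for $x\in\R^{B_i}$. This function is convex, Lipschitz and positively homogeneous. If $a_i$ is a best response to a nonzero $x\geq0$, write $w(a_i,x)$ for $w(a_i,x/\|x\|_1)$. By (S2), $V(x)=w(a_i,x)\cdot x$, and so $w(a_i,x)$ is a subgradient of $V$ at $x$. Let $F=V-U_i$ on the nonnegative orthant.

\begin{lemma}\label{lem:gain}
Let $x,y\geq0$ with $x\neq0$.
\begin{enumerate}[(a)]
\item If $a_i$ is a best response to $x$, then $0\leq(g_i-u_i)(a_i,\cdot)\cdot x\leq F(x)\leq\ell(a_i,\cdot)\cdot x$.
\item $F(x+y)\geq F(x)$. Equality holds if, for every $t\in(0,1)$, some best response $a_i$ to $x+ty$ has $\ell(a_i,\cdot)\cdot y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (S1), since $F(x)=(w(a_i,x)-u_i(a_i,\cdot))\cdot x$. For (b), both $V(x+ty)$ and $U_i(x+ty)$ are convex and Lipschitz in $t$, so both are differentiable at almost every $t$. At such $t$, for any best response $a_i$ to $x+ty$,
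\[
\tfrac{d}{dt}F(x+ty)=\big(w(a_i,x+ty)-u_i(a_i,\cdot)\big)\cdot y\in[0,\ \ell(a_i,\cdot)\cdot y].
\]
Now integrate over $t$.
\end{proof}

For example, Symmetric Chicken has payoffs $(-9,-9)$ if both players Dare, $(3,3)$ if both Swerve, and $5$ for a player who Dares against one who Swerves and gets $1$. Both actions are best responses to the belief $\beta$ that puts probability $\frac16$ on Dare. Swerve always leads to an efficient outcome, so Lemma~\ref{lem:gain}(a) gives $F(\beta)=0$ and hence $g_i=u_i$. Thus this game has no robust SPI.

\section{Undecidability of SPI Existence}\label{sec:undecidable}

In this section, we show that no effective characterization of the games with robust SPIs is possible. The reason is that Lemma~\ref{lem:gain}(b) can be applied repeatedly along a path of beliefs, and such paths can carry out a computation.

\begin{theorem}\label{thm:undecidable}
Fix an integer $K\geq2$. Consider two-player games with rational payoffs in which Player 2 has $24$ actions, Player 1 has at most $N_K$ actions for a suitable constant $N_K$, and the largest loss in the reduced game is $K$. No algorithm distinguishes the following cases, given the promise that one of them holds.
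\begin{enumerate}[(1)]
\item The game admits a finite betting SPI with welfare at least $W-1$ at every token outcome. Its payoffs can be realized by correlated play in $G$, without payments or money burning.
\item The game admits no robust SPI.
\end{enumerate}
\end{theorem}

In particular, existence is undecidable for every class of token games that contains the finite betting games. We first encode computation in matrices, and then encode the matrices in a game.

\begin{lemma}\label{lem:matrices}
There are recursively enumerable, recursively inseparable sets of words $\Yes$ and $\No$, and a computable map from nonempty words $\xi$ to lists $\M$ of a fixed number of positive rational $7\times7$ matrices, with the following properties.
\begin{enumerate}[(a)]
\item If $\xi\in\No$, some product of matrices from $\M$ has a positive eigenvector with eigenvalue greater than $1$.
\item If $\xi\notin\No$, there is a compact set $\Gamma\subseteq\R^7$ of probability vectors, containing the uniform one, such that $f(y)=\max_{\gamma\in\Gamma}\gamma\cdot y$ satisfies $f(My)\leq f(y)$ for all $M\in\M$ and $y\geq0$. If $\xi\in\Yes$, then $\Gamma$ can be taken finite.
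\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Words.} We use a deterministic queue machine which, in each step, removes the first letter of its queue, appends a nonempty word, and changes state. Such machines simulate Turing machines (they include the clockwise machines of \citealp{NW09}). So we can fix one, with halting states $q_{\rm yes}$ and $q_{\rm no}$, for which the corresponding sets of inputs $\Yes$ and $\No$ are recursively inseparable.

We express its run by rewriting the word $q_0\xi$, where $q_0$ is the initial state. Rule $j$ removes a prefix $p_j$ and appends a word $s_j$. There is a rule $(p_j,s_j)=(c,c)$ for every letter $c$, and a rule $(qc,yq')$ whenever the machine, reading $c$ in state $q$, appends $y$ and enters $q'$. At most one rule applies at any time, and the current word always has length at least $2$. The rewriting stops if and only if the machine halts. It reaches a word beginning with $q_{\rm no}$ if and only if $\xi\in\No$.

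For an arbitrary sequence $\kappa=j_1\cdots j_t$ of rules, let $p(\kappa)=p_{j_1}\cdots p_{j_t}$ and $s(\kappa)=q_0\xi s_{j_1}\cdots s_{j_t}$. If $\kappa$ is an initial segment of the run, then $s(\kappa)$ is $p(\kappa)$ followed by the current word. Otherwise, suppose $\kappa$ follows the run for exactly $t'$ steps. Since $|p_j|\leq2$, the two words then \emph{clash}, i.e., have different symbols, at some position at most $2t'+2$. Clashes persist when $\kappa$ is extended.

We also use a test symbol $*$ with $p_*=s_*=q_{\rm no}$. The words $p(\kappa*)$ and $s(\kappa*)$ clash unless $\kappa$ is an initial segment of the run that reaches a word beginning with $q_{\rm no}$. In that case $p(\kappa*)$ is a prefix of $s(\kappa*)$.

\emph{Vectors.} Number the symbols $1,\dots,\nu$ and let $b=4\nu+1$. For a word $y$, let $[y]=\sum_iy_ib^{-i}\in[0,\frac14]$. Associate with a sequence $\kappa$ the numbers
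\[
D=[s(\kappa)]-[p(\kappa)],\qquad P=b^{-|p(\kappa)|},\qquad S=b^{-|s(\kappa)|}.
\]
If $p(\kappa)$ is a prefix of $s(\kappa)$, then $|D|\leq P/4$. If they first clash at position $i$, then $|D|\geq\frac34b^{-i}\geq\frac34P$. Appending $j$ (a rule or $*$) acts linearly:
\[
(D,P,S)\mapsto\big(D+[s_j]S-[p_j]P,\ b^{-|p_j|}P,\ b^{-|s_j|}S\big).
\]
It therefore acts on $z(\kappa)=(D^2,DP,DS,P^2,PS,S^2)$ by a rational matrix $L_j$. Let $\psi(z)=4(L_*z)_1-(L_*z)_4$. By the bounds on $D$, some sequence of rules has $\psi(z(\kappa))<0$ if and only if $\xi\in\No$.

If $\xi\notin\No$, there is thus a closed convex cone $C$ that contains $z(\emptyset)$, is invariant under $L_j$ for every rule $j$, and has $\psi\geq0$: take the one generated by all $z(\kappa)$.

If $\xi\in\Yes$, we claim that $C$ can be taken polyhedral. Let $\rho(z)=\max_{i\geq2}|z_i|$ and $C_0=\{z:2\rho(z)\leq z_1\}$. Expanding the products gives, for every $j$ including $*$,
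\[
(L_jz)_1\geq z_1-\tfrac54\rho(z),\qquad\rho(L_jz)\leq\tfrac3{10}\rho(z).
\]
On $C_0$, this yields $2\rho(L_jz)\leq\frac3{10}z_1\leq\frac38z_1\leq(L_jz)_1$. So $C_0$ is invariant and $\psi\geq0$ on it. Suppose the run has $t_0$ steps. Any $\kappa$ of length at least $2t_0+3$ first clashes at some $i\leq2t_0+2$. Then $P,S\leq b^{-i}/5\leq|D|/2$, so $z(\kappa)\in C_0$. We can therefore let $C$ be generated by $C_0$ and the finitely many $z(\kappa)$ with shorter $\kappa$.

\emph{Positive matrices.} The map $\iota(z)=\frac17\one+(z_1,\dots,z_6,-\sum_iz_i)$ identifies $\R^6$ with the row vectors in $\R^7$ that sum to $1$. For rational $\delta>0$, define matrices $M_j$, a row vector $\gamma_0$ and a column vector $\eta$ by
\[
\iota(z)M_j=\iota(\delta L_jz),\qquad\gamma_0=\iota(\delta z(\emptyset)),\qquad\iota(z)\eta=1-\delta\psi(z).
\]
Choose $\delta$ so small that all their entries are positive. Let $\M$ consist of the $M_j$, one for each rule, and the rank-one matrix $M_0=\eta\gamma_0$.

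If $\xi\in\No$, take $\kappa=j_1\cdots j_t$ with $\psi(z(\kappa))<0$, and let $M_\kappa=M_{j_1}\cdots M_{j_t}$. Then $\lambda=\gamma_0M_\kappa\eta=1-\delta^{t+2}\psi(z(\kappa))>1$ and $M_0M_\kappa\eta=\lambda\eta$. This proves (a).

If $\xi\notin\No$, let $\Gamma$ be the set of probability vectors in $\iota(C)$. It contains $\iota(0)$ and $\gamma_0$. For each rule $j$ we have $\Gamma M_j\subseteq\Gamma$, so $f(M_jy)\leq f(y)$. Also $\gamma\eta\leq1$ on $\Gamma$, so $f(M_0y)\leq\gamma_0y\leq f(y)$. If $C$ is polyhedral, then $\Gamma$ is a polytope, and we can keep only its vertices and $\iota(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Given $\xi$, we build a game $G_\xi$ from the list $\M$ of Lemma~\ref{lem:matrices}.

\emph{Construction.} Player 2 has three \emph{blocks} of seven columns, indexed by $r\in\mathbb Z_3$, a \emph{jackpot} column $J$, and a \emph{null} column. For a vector $x$ indexed by columns, let $x^r\in\R^7$ be its part in block $r$, and let $N(x)$ be the sum of its $21$ block entries. Put $\tau_s=21^{s-K-1}$. Consider the following linear forms in $x$, which we call \emph{questions}:
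\begin{align*}
(Mx^{r-1}-x^r)_j&\qquad\text{for }r\in\mathbb Z_3,\ M\in\M,\ j\in\{1,\dots,7\},\\
x_J-\tau_{s-1}N(x)&\qquad\text{for }s\in\{1,\dots,K\}.
\end{align*}
For a set $a$ of questions, let $p(a,\cdot)$ be the coefficient vector of their sum. The set $a$ maximizes $p(a,\cdot)\cdot x$ if and only if
\begin{equation}\label{eq:sign}
\text{$a$ contains every question that is positive at $x$ and none that is negative at $x$.}
\end{equation}
Player 1's rows are the sets that satisfy \eqref{eq:sign} for some $x>0$. They can be found by linear programming, and their number is bounded in terms of $K$. By continuity, some row satisfies \eqref{eq:sign} for each $x\geq0$.

A row \emph{covers} block $r$ if, for some $M$, it contains all seven questions $(Mx^{r-1}-x^r)_j$. Block $r$ is \emph{closed} in a row if the row covers it but does not cover all three blocks. The \emph{level} $t(a)$ of a row is the number of questions of the second kind that it contains. Define
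\[
\ell(a,b)=\begin{cases}
0&\text{if $b$ is null or lies in a block that is closed in $a$,}\\
1&\text{if $b$ lies in any other block,}\\
t(a)&\text{if $b=J$.}
\end{cases}
\]
Let $h_b$ be the average of $p(a,b)+\ell(a,b)$ over the rows, and set
\[
u_1(a,b)=p(a,b)-h_b,\qquad u_2(a,b)=-u_1(a,b)-\ell(a,b).
\]
Then $W=0$ and $\ell$ is indeed the loss. Player 1's best responses to $x$ are the rows that satisfy \eqref{eq:sign}. Every column gives Player 2 the payoff $0$ against the uniform belief, and so is a best response to it. Taking $x_J$ large shows that some row has level $K$.

Finally, choose a rational $R$ larger than all $|u_i(a,b)|$, and add one more row and one more column. The new row pays $(-R,R)$ against the old columns, the new column pays $(R,-R)$ against the old rows, and together they pay $(-R,-R)$. Both are strictly dominated, and the reduced game consists of the old rows and columns. We still have $W=0$. Every payoff vector with $v_1,v_2\geq-R$ and $v_1+v_2\leq0$ is a mixture of the three new ones. So every betting game on $G_\xi$ can be realized by correlated play alone.

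\emph{Nonexistence.} Let $\xi\in\No$, and suppose a token game guarantees $g\geq u$. By Lemma~\ref{lem:schedule}, both players have $g$-schedules.

For Player 2, the null column has no loss and is a best response to the uniform belief. By Lemma~\ref{lem:gain}(a), his function $F$ vanishes at that belief. All columns of the reduced game are best responses to it, so $g_2=u_2$.

Now let $F$ belong to Player 1's schedule. Write $F_r(y)$ for its value on the vector with $y$ in block $r$ and zeros elsewhere. Let $y>0$, $M\in\M$ and $t\in(0,1)$. Consider the vector with $y$ in block $r-1$, $tMy$ in block $r$, and zeros elsewhere. By \eqref{eq:sign}, every best response to it covers block $r$ and does not cover block $r-1$. So block $r$ is closed. By Lemma~\ref{lem:gain}(b), adding $My$ in block $r$ leaves $F$ unchanged, and then removing $y$ from block $r-1$ cannot increase it. Thus
\[
F_r(My)\leq F_{r-1}(y).
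\]
Take a product $Q$ with $Q\eta=\lambda\eta$, $\eta>0$ and $\lambda>1$. The number of factors in $Q^3$ is divisible by $3$, so $\lambda^3F_0(\eta)=F_0(Q^3\eta)\leq F_0(\eta)$. Since $F\geq0$, we get $F_0(\eta)=0$.

Next let $x$ be the vector with $\eta$ in block $0$ and zeros elsewhere. Let $y$ be $0$ on block $0$, $\delta^2$ on block $2$, and $\delta$ on all other columns. If $\delta>0$ is small, then for all $t\in(0,1)$, every best response to $x+ty$ covers blocks $1$ and $2$, does not cover block $0$, and has level $0$. So it has no loss on the support of $y$, and $F(x+y)=F(x)=0$. Since $x+y>0$, monotonicity and homogeneity give $F\equiv0$. Every row of the reduced game is a best response to a positive vector, so Lemma~\ref{lem:gain}(a) gives $g_1=u_1$. Hence case (2) holds.

\emph{Existence.} Let $\xi\notin\No$, and take $\Gamma$ and $f$ from Lemma~\ref{lem:matrices}. Let $\chi_t=1-\sum_{s=1}^t\tau_s\in(0,1]$. We form a menu of bets $(r,\gamma,t)$ for $r\in\mathbb Z_3$, $\gamma\in\Gamma$ and $t\in\{0,\dots,K\}$. Such a bet pays $\chi_t\gamma$ on block $r$, $t$ on $J$, and $0$ elsewhere. Player 1 may combine it with row $a$ if $r$ is not closed in $a$ and $t\in\{t(a)-1,t(a)\}$. Player 2 does not bet.

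Condition (B1) holds, and the remaining loss is at most $1$ at every token outcome. In a row of level $K$, every allowed bet pays at least $K-1>0$ on $J$. For (B2), it suffices to show that if $a$ is a best response to a belief $x$, then some bet allowed with $a$ is optimal against $x$ in the entire menu. Row and bet can then be optimized at once, as in the proof of Theorem~\ref{thm:inside}.

Let $H=\max_rf(x^r)$ and take a block $r$ attaining it. If $r$ is closed in $a$, then \eqref{eq:sign} gives $x^r\leq Mx^{r-1}$ for some $M$. Hence $f(x^r)\leq f(Mx^{r-1})\leq f(x^{r-1})$, and block $r-1$ also attains $H$. The three blocks cannot all be closed, so $H$ is attained at a block that is not closed.

It remains to choose $t$. The best bet with a given $t$ is worth
\[
\chi_tH+tx_J=H+\sum_{s=1}^t(x_J-\tau_sH).
\]
Since $\Gamma$ consists of probability vectors and contains the uniform one, $N(x)/21\leq H\leq N(x)$. Write $t^*=t(a)$. If $t^*\geq1$, then $a$ contains a question with index $s\geq t^*$, so $x_J\geq\tau_{t^*-1}N(x)\geq\tau_{t^*-1}H$. If $t^*<K$, then $a$ omits a question with index $s\leq t^*+1$, so $x_J\leq\tau_{t^*}N(x)\leq\tau_{t^*+1}H$. The summands are thus nonnegative for $s<t^*$ and nonpositive for $s>t^*$. So $t^*-1$ or $t^*$ is optimal, as required.

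We have constructed a betting SPI. If $\xi\in\Yes$, it is finite and case (1) holds. An algorithm for the promise problem would therefore separate $\Yes$ from $\No$.
\end{proof}

\begin{corollary}\label{cor:size}
Among two-player games with rational payoffs that admit a finite betting SPI, the size of the smallest one is not bounded by any computable function of the game. Moreover, some two-player game with rational payoffs admits a betting SPI but no finite betting SPI.
\end{corollary}

\begin{proof}
The existence of a betting SPI of a given size is a first-order sentence over the reals, and so is decidable \citep{Tar51}. A computable bound would therefore contradict Theorem~\ref{thm:undecidable}. It also follows that the games with a finite betting SPI are recursively enumerable. We showed that $G_\xi$ has a betting SPI if and only if $\xi\notin\No$. If it could always be taken finite, both $\No$ and its complement would be recursively enumerable. Then $\No$ would be decidable, contradicting inseparability.
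\end{proof}

\section{Optimal SPIs in Random Games}\label{sec:random}

In this section, we show that large random games behave much more simply. Fix $n\geq2$. Let $G_m$ have $m$ actions per player, with all payoffs independent and uniform on $[0,1]$. We take all $G_m$ on one probability space. Following \citet{SOb}, we evaluate a guarantee $g$ by averaging over the reduced game. Player $i$'s \emph{gain} is
\[
\Delta_i(g)=\frac1{|\bar A|}\sum_{a\in\bar A}\big(g_i(a)-u_i(a)\big),
\]
and the \emph{total gain} is $\sum_i\Delta_i(g)$. A feasible regret rebate guarantees $g_i=u_i+\varepsilon_ir_i$.

\begin{theorem}\label{thm:optimal}
Almost surely, the following holds for every $\delta>0$ and all sufficiently large $m$. If any token game on $G_m$ guarantees $g\geq u$, then some feasible regret rebate gives every Player $i$ a gain of at least $\Delta_i(g)-\delta$.
\end{theorem}

The idea is that a mechanism can give a player a large gain only by lowering her stakes, and that it must lower them between every pair of her actions. The next lemma makes this precise. In it we fix a Player $i$, call her actions \emph{rows} and the profiles in $B=A_{-i}$ \emph{columns}, and write $u_c=u_i(c,\cdot)$ for a row $c$. Note that every $g$-schedule is a $u$-schedule.

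\begin{lemma}\label{lem:rigid}
Almost surely, the following holds for every $\delta>0$ and all sufficiently large $m$. No action of $G_m$ is eliminated. For every player and every $u$-schedule $w$, the value $\bar V$ of $V$ at the uniform belief satisfies $\bar V\leq1+\delta$. Moreover, any two distinct rows $a,a'$ are both best responses to some belief $\beta$ such that
\[
w(a,\beta)-w(a',\beta)=\omega\,(u_a-u_{a'})\qquad\text{for a real number }\omega\leq2-2\bar V+\delta.
\]
\end{lemma}

\begin{proof}
Write $\av{y}$ for the average entry of $y\in\R^B$. Operations on vectors inside $\av{\cdot}$ are entrywise. Let $d=\sum_{j\neq i}(1-u_j)$. The following hold almost surely, for every player.
\begin{enumerate}[(Q1)]
\item For each $k$ and each function $\phi$ on $[0,1]^k$ that is continuous or the indicator of a box, $\av{\phi(u_{c_1},\dots,u_{c_k})}\to\int\phi$, uniformly over tuples of distinct rows.
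\item Let $\zeta,\eta\in(0,1)$ be rational, and put $\pi_\zeta=\zeta^{n-1}/(n-1)!$. For all large $m$, every column $b$ has at least $\pi_\zeta\eta m/2$ rows $c$ with $u_c(b)\geq1-\eta$ and $d(c,b)\leq\zeta$.
\end{enumerate}
Indeed, (Q2) and the case of rational boxes in (Q1) each concern polynomially many averages of at least $m$ independent indicators. So they follow from Hoeffding's inequality and the Borel--Cantelli lemma. The rest of (Q1) follows by approximation.

Fix a sequence of games satisfying (Q1) and (Q2). It suffices to prove the claims for large $m$ along an arbitrary sequence of choices of $w,a,a'$. All $o(1)$ terms refer to $m\to\infty$ with the integer $k$ below held fixed.

\emph{Step 1: Any $k$ rows tie near the uniform belief.}
Let $R$ be a set of $k$ rows, and put $\tilde u_c=u_c-\frac12\one$. By (Q1), $\av{\tilde u_c}=o(1)$, $\av{\tilde u_c^2}=\frac1{12}+o(1)$, and $\av{\tilde u_c\tilde u_e}=o(1)$ for $c\neq e$. So the $\tilde u_c$, $c\in R$, are linearly independent, and there are $t_c=k^{-2}+o(1)$ such that $x=\one+\sum_{c\in R}t_c\tilde u_c$ satisfies $\av{x\tilde u_c}=k^{-2}/12$ for all $c\in R$. For $e\notin R$, we have $\av{x\tilde u_e}=o(1)$ uniformly. Also, every entry of $x$ is within $\frac1{2k}+o(1)$ of $1$.

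Hence, for large $m$, the vector $x_0=x/|B|$ is positive, its $\ell_1$ distance from the uniform belief is less than $1/k$, and its best responses are exactly the rows in $R$. The case $k=1$ shows that no action is eliminated.

\emph{Step 2: Schedules rarely pay much more than $1$.}
Since $W\leq n$, (S1) gives
\begin{equation}\label{eq:box}
u_c\leq w(c,\beta)\leq\one+d(c,\cdot)\leq n\one.
\end{equation}
We claim that
\begin{equation}\label{eq:excess}
\sup_z\av{(w(z)-\one)_+}=o(1).
\end{equation}
Fix a rational $\zeta\in(0,1)$ and let $\eta=\pi_\zeta\zeta/20$. Suppose $w(z)$ exceeds $1+\zeta$ on a set $S$ of at least $\zeta|B|$ columns. By (Q2) and averaging over rows, there are a row $c$ and a set $S'\subseteq S$ on which $u_c\geq1-\eta$ and $d(c,\cdot)\leq\zeta$, with $|S'|\geq\pi_\zeta\eta|S|/2\geq10\eta^2|B|$.

If another row $e$ averaged at least $1-\eta$ on $S'$, then $u_e\geq1-2\eta$ would hold on at least half of $S'$. But by (Q1), only $(2\eta^2+o(1))|B|$ columns have both $u_c\geq1-\eta$ and $u_e\geq1-2\eta$. So $c$ is a best response to the uniform belief $\beta'$ on $S'$. Then (S2) and \eqref{eq:box} give
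\[
1+\zeta<w(z)\cdot\beta'\leq w(c,\beta')\cdot\beta'\leq1+\zeta,
\]
a contradiction. Thus $\av{(w(z)-\one)_+}\leq n\zeta$ for all $z$ once $m$ is large. This proves \eqref{eq:excess}. In particular, $\bar V=\sup_z\av{w(z)}\leq1+o(1)$.

\emph{Step 3: The stakes between two rows.}
Fix $k>12n/\delta$ with $k\geq3$, and a set $R$ of $k$ rows containing $a$ and $a'$. For $Q\subseteq R$, let $E_Q$ be the subspace of those $x$ for which $u_c\cdot x$ is the same for all $c\in Q$. Call $x\in E_Q$ \emph{$Q$-regular} if the restriction of $V$ to $E_Q$ is differentiable at $x$. Such points are dense in $E_Q$, because $V$ is convex. Any two subgradients of $V$ at such a point differ by an element of
\[
E_Q^\perp=\Big\{\sum_{c\in Q}p_cu_c:\ \sum_{c\in Q}p_c=0\Big\}.
\]
Move $x_0$ slightly within $E_R$, so that it is $R$-regular and keeps the properties from Step~1.

Let $c,e\in R$ be distinct. By linear independence, there is a direction $y$ with $\tilde u_c\cdot y=\tilde u_e\cdot y=1$ and $\tilde u_f\cdot y=0$ for all other $f\in R$. After a small step from $x_0$ in this direction, the best responses are exactly $c$ and $e$. This is an open condition within $E_{\{c,e\}}$. So there are positive $\{c,e\}$-regular points $x_s\to x_0$ whose best responses are $c$ and $e$. At these points,
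\[
w(c,x_s)-w(e,x_s)=\omega_s(u_c-u_e)
\]
for some real $\omega_s$. We have $|\omega_s|\leq4n$, by \eqref{eq:box} and because $\av{|u_c-u_e|}\to\frac13$.

With $m$ fixed, let $s\to\infty$ along a subsequence. We obtain vectors $w_{ce},w_{ec}$ and a number $\omega_{ce}=\omega_{ec}$ with
\begin{equation}\label{eq:wall}
w_{ce}-w_{ec}=\omega_{ce}(u_c-u_e).
\end{equation}
Each $w_{ce}$ is a subgradient of $V$ at $x_0$ and satisfies $w_{ce}\cdot x_0=V(x_0)$, $u_c\leq w_{ce}\leq n\one$, and $\av{(w_{ce}-\one)_+}=o(1)$.

\emph{Step 4: $w_{ce}$ hardly depends on $e$.}
Let $c,e,e'\in R$ be distinct. Since $x_0$ is $R$-regular,
\[
w_{ce}-w_{ce'}=\sum_{f\in R}p_fu_f=\sum_{f\in R}p_f\tilde u_f
\]
for some $p\in\R^R$ with sum zero. The left side is bounded, so the estimates in Step~1 show that $p$ stays bounded as $m$ grows. Both $w_{ce}$ and $w_{ce'}$ are at least $u_c$, so
\[
\Big|\sum_fp_fu_f\Big|\leq\one-u_c+(w_{ce}-\one)_++(w_{ce'}-\one)_+.
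\]
The last two terms have average $o(1)$. By (Q1), any limit point $p^*$ of $p$ therefore satisfies
\[
\int_{[0,1]^R}\big(|p^*\cdot y|-(1-y_c)\big)_+\,dy=0.
\]
By continuity, $p^*\cdot y=0$ on the face $y_c=1$ of the cube, which forces $p^*=0$. Hence $\|w_{ce}-w_{ce'}\|_\infty=o(1)$.

\emph{Step 5: High stakes force a low value.}
Put $\omega=\omega_{aa'}$. For $c\in R\setminus\{a,a'\}$, add \eqref{eq:wall} for the pairs $(a,a')$, $(a',c)$ and $(c,a)$. By Step~4,
\[
\big\|\omega(u_a-u_{a'})+\omega_{a'c}(u_{a'}-u_c)+\omega_{ca}(u_c-u_a)\big\|_\infty=o(1).
\]
Multiplying by $\tilde u_a$ and averaging gives $\omega_{ca}=\omega+o(1)$. By \eqref{eq:wall} and Step~4, for every $c\in R\setminus\{a\}$,
\[
\big\|w_{aa'}+\omega(u_c-u_a)-w_{ca}\big\|_\infty=o(1).
\]
So each of the $k$ vectors $w_{aa'}+\omega(u_c-u_a)$, $c\in R$, has average excess $o(1)$ over $\one$. In each column, choose the $c$ that maximizes $u_c$. This yields
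\[
\av{w_{aa'}}+\omega\,\big\langle\max_{c\in R}u_c-u_a\big\rangle\leq1+o(1).
\]
By (Q1), the second average tends to $\frac12-\frac1{k+1}$. Since $x_0$ is within $1/k$ of the uniform belief,
\[
\bar V\leq V(x_0)+n/k=w_{aa'}\cdot x_0+n/k\leq\av{w_{aa'}}+2n/k.
\]
Using $|\omega|\leq4n$, we conclude that $\omega\leq2-2\bar V+12n/k+o(1)$. For large $m$, this is less than $2-2\bar V+\delta$. We can then take $\beta$ to be the normalization of a point $x_s$ from Step~3 for the pair $a,a'$, with $s$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $\delta\in(0,1)$. Take $m$ so large that Lemma~\ref{lem:rigid} applies and the averages of each $u_i$ and each $r_i$ are at least $\frac12-\frac\delta2$. This is possible because both averages tend to $\frac12$, by (Q1) and (Q2). Suppose $g\geq u$ is guaranteed. Write $\Delta_i=\Delta_i(g)$ and set $\varepsilon_i=\max\{0,\,2\Delta_i-4\delta\}$.

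Let $w$ be any $g$-schedule for Player $i$; one exists by Lemma~\ref{lem:schedule}(a). By (S1), $\bar V\geq\av{g_i(c,\cdot)}$ for every row $c$. Averaging over rows gives $\bar V\geq\frac12-\frac\delta2+\Delta_i$. Since $\bar V\leq1+\delta$, it follows that $\varepsilon_i\leq1-\delta<1$.

Now let $a$ be an outcome with $\varepsilon_ir_i(a)>0$, and let $a_i'$ be a best response to $a_{-i}$. Apply Lemma~\ref{lem:rigid} to the rows $a_i$ and $a_i'$. We get $\beta$ and $\omega$ with $1-\omega\geq2\bar V-1-\delta\geq\varepsilon_i$, and
\[
w(a_i,\beta)(a_{-i})=w(a_i',\beta)(a_{-i})-\omega r_i(a)\geq u_i(a_i',a_{-i})-\omega r_i(a)\geq u_i(a)+\varepsilon_ir_i(a).
\]
As $w$ was arbitrary, $c_i(a)\geq u_i(a)+\varepsilon_ir_i(a)$. If $\varepsilon_ir_i(a)=0$, the same bound holds by (S1).

Lemma~\ref{lem:schedule}(b) now gives $\sum_i\varepsilon_ir_i(a)\leq\ell(a)$ at every outcome. So the rebate $\varepsilon$ is feasible. It gives Player $i$ a gain of at least $\varepsilon_i(\frac12-\frac\delta2)\geq\Delta_i-3\delta$. Since $\delta$ was arbitrary, the theorem follows.
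\end{proof}

We can now say how often a substantial SPI exists. Let $a^*$ be the almost surely unique efficient outcome of $G_m$, and let $\mathcal E_m$ be the event that $r_i(a^*)=0$ for some player $i$.

\begin{theorem}\label{thm:probability}
As $m\to\infty$ with $n\geq2$ fixed, the following hold.
\begin{enumerate}[(a)]
\item The probability of $\mathcal E_m$ tends to
\[
p_n=1-\int_{\R_{\geq0}^n}\exp\Big(-\frac{(x_1+\dots+x_n)^n}{n!}\Big)\prod_{i=1}^n(1-e^{-x_i})\,dx.
\]
In particular, $p_2=\sqrt{2\pi}-1-\int_0^\infty e^{-s-s^2/2}\,ds\approx0.851$.
\item For every $\delta\in(0,\frac12)$, the probability that $\mathcal E_m$ holds but no feasible regret rebate has total gain at least $\delta$ is at most $2n\delta+o(1)$.
\item For every $\delta>0$, the probability that $\mathcal E_m$ fails but some robust SPI guarantees a $g\geq u$ with total gain at least $\delta$ tends to $0$.
\item The probability that some token game on $G_m$ is a simple or isomorphism SPI tends to $0$.
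\end{enumerate}
\end{theorem}

\begin{proof}
Let $D(a)=\sum_i(1-u_i(a))$. Then $\Pr[D(a)\leq s]=s^n/n!$ for $s\in[0,1]$, and $a^*$ minimizes $D$.

(a) Let $X_i=m(1-u_i(a^*))$. At a point $x\geq0$ with $s=\sum_ix_i\leq m$, the vector $X$ has density
\[
\Big(1-\frac{s^n}{n!\,m^n}\Big)^{m^n-1}\longrightarrow e^{-s^n/n!}.
\]
The limit is a probability density, so $X$ converges in total variation by Scheff\'e's lemma. Given $a^*$ and $X=x>0$, the other outcomes have independent payoff vectors. Each pays Player $i$ more than $a^*$ does with probability $x_i/m+O(m^{-n})$. The $m-1$ deviations of different players lead to disjoint sets of outcomes. So the conditional probability that every player has a profitable deviation tends to $\prod_i(1-e^{-x_i})$, which gives the formula for $p_n$. For $n=2$, integrating along $x_1+x_2=s$ gives $1-p_2=\int_0^\infty(s-2+2e^{-s}+se^{-s})e^{-s^2/2}\,ds$, and the stated value follows.

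(b) Let $D_1<D_2$ be the two smallest values of $D$, and suppose $r_i(a^*)=0$. For $a\neq a^*$,
\[
\ell(a)=D(a)-D_1\geq(1-D_1/D_2)D(a)\geq(1-D_1/D_2)\,r_i(a).
\]
So the rebate with $\varepsilon_i=1-D_1/D_2$ and $\varepsilon_j=0$ for $j\neq i$ is feasible. Its total gain is $\varepsilon_i(\frac12+o(1))$. With probability tending to $1$ we have $D_2\leq1$. Then $(D_1/D_2)^n$ equals the ratio of the two smallest of $m^n$ independent uniform variables, and that ratio is uniform on $[0,1]$. Hence the gain is less than $\delta$ with probability at most $1-(1-2\delta)^n+o(1)\leq2n\delta+o(1)$.

(c) With probability tending to $1$, no action is eliminated. If $\mathcal E_m$ fails, then $\ell(a^*)=0$ while all $r_i(a^*)>0$, so the only feasible rebate is $\varepsilon=0$. Now apply Theorem~\ref{thm:optimal}.

(d) Suppose no action is eliminated. As \citet{SOb} show, either kind of SPI requires $u_i(a^*)$ to be the largest or smallest payoff of some Player $i$. Indeed, a simple SPI requires $\sum_i\max_au_i(a)\leq W$. In an isomorphism SPI, some affine function $y\mapsto(m_i-1)y+b_i$ is nonnegative and not identically zero on $u_i(A)$, and it must vanish at $u_i(a^*)$. Given $X=x>0$, the calculation in (a) shows that $u_i(a^*)$ is largest with probability $(1-(x_i+o(1))/m)^{m^n-1}$ and smallest with probability $((x_i+o(1))/m)^{m^n-1}$. Both tend to $0$.
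\end{proof}

For comparison, an outside bettor who has uniform beliefs and pays the full expected value of the waste yields a total gain equal to the average loss \citep{SOb}, which here tends to $n/2$. In large random two-player games, the players can thus secure a nonvanishing share of this amount on their own about $85\%$ of the time, and a regret rebate does so asymptotically optimally. In the remaining $15\%$, no robust SPI guarantees a nonvanishing share.

\end{document}
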